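\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Robust Estimation in Polynomial Time\\ for Every Location Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Huber's location problem in $d$ dimensions: estimate $\mu$ from samples of $\mu+Y$, an $\epsilon$ fraction of which are outliers, when the noise $Y$ can be simulated. Exponential-time estimators have error $O(\epsilon)$ for any noise distribution. In polynomial time this rate was known for Gaussian noise and its close relatives, while the best general bound was $O(\sqrt\epsilon)$ and required finite variance. We give an estimator with error $O(\epsilon s)$ for \emph{every} noise distribution, where $s$ is the largest median absolute deviation of a one-dimensional projection of $Y$. It uses $n=\widetilde O(d/\epsilon^2)$ samples and $O(nd^2)$ time. The noise need not have moments, a density or any symmetry, and it is accessed only through samples. The same method gives error $O(\epsilon)$ for monotone nonlinear generators, and for median and logistic regression with heavy-tailed covariates when clean unlabeled covariates are available. A reduction gives evidence that the clean samples are computationally necessary. Our weights correspond to a smoothed Kolmogorov--Smirnov discriminator of Zhu, Jiao and Jordan~\cite{zjj}. We show that one such discriminator can be trained efficiently, and that the deletion it defines needs no resilience assumption.
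\end{abstract}

\section{Introduction}

The founding problem of robust statistics is to estimate the shift of a known distribution in the presence of outliers~\cite{huber}. Let $p$ be a distribution on $\bR^d$ from which we can draw samples, and let $p^\star$ be the law of $\mu+Y$, where $Y\sim p$ and $\mu$ is unknown. We observe independent samples from $(1-\epsilon)p^\star+\epsilon Q$, with $Q$ arbitrary, and want $\|\hat\mu-\mu\|$ to be small. Equivalently, $p$ is completely unknown, and we want the shift between a clean reference sample and a contaminated sample. Minimizing the Kolmogorov--Smirnov (KS) distance over halfspaces gives error $O(\epsilon)$, in units of the spread of $p$, whatever $p$ is~\cite{donoho,zjs}. This is optimal already for Gaussian noise~\cite{cgr}, but no efficient way of computing the estimator is known.

The guarantees available in polynomial time~\cite{dkk16,lrv} deteriorate with the tails of $p$. With known covariance the error is $O(\epsilon\sqrt{\log(1/\epsilon)})$ for sub-Gaussian noise and $O(\epsilon^{1-1/k})$ under $k\ge4$ bounded moments. With only two moments it is $O(\sqrt\epsilon)$~\cite{dkk17,scv,dkp}. Novikov, Steurer and Tiegel~\cite{nst} dispense with moments for symmetric product distributions and for elliptical distributions with known scatter, and obtain $O(\epsilon\sqrt{\log(1/\epsilon)})$. These algorithms need no samples from $p$ and tolerate a stronger adversary. To our knowledge, however, they have been improved for Huber's problem only in special cases: error $O(\epsilon)$ is known for Gaussian noise, and for symmetric isotropic sub-Gaussian noise with further regularity~\cite{dkk18,dkpp}. Methods that do exploit a simulator have other drawbacks. Minimum kernel distance estimators have a contamination term that grows with $d$~\cite{mmd}. The guarantees for generative adversarial networks (GANs) in~\cite{gao,zjj} concern the global solution of a nonconvex minimax problem.

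This leaves open whether the rate $O(\epsilon)$, or any rate better than $\sqrt\epsilon$, is efficiently attainable in a general location family. We show that $O(\epsilon)$ always is.
\begin{itemize}
\item For every noise distribution we estimate $\mu$ to error $O(\epsilon)$ from $n=\widetilde O(d/\epsilon^2)$ samples in time $O(nd^2)$ (Corollary~\ref{cor.loc}, our main result). The simulator may be inexact, and the shift may be replaced by a monotone nonlinear map (Corollary~\ref{cor.gen}).
\item Given clean unlabeled covariates, we obtain error $O(\epsilon)$ for well-specified regression with a convex Lipschitz loss. The covariates need no moments and the noise law is unknown (Corollary~\ref{cor.reg}).
\item In both problems, reaching $O(\epsilon)$ without the clean sample would solve a task that is hard for statistical query algorithms (Proposition~\ref{prop.hard}).
\end{itemize}

As in~\cite{zjj}, we compare real and simulated data through a smooth activation, which can be read as the distribution function of an independent random threshold, so that a discriminator describes a deletion of probability mass. In~\cite{zjj} the deletion removes mass $O(\epsilon)$, and its effect on the mean is bounded through the tails of the clean distribution. We allow it to remove a constant fraction of the mass, apply it to the simulated data as well, and use its smoothness to show that the two effects cancel.

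Several other ingredients are borrowed. The training loop is the matrix multiplicative weights method~\cite{ak}, first used for outlier removal in~\cite{dhl}. Gaussian weights were used to damp heavy tails in~\cite{agnr}. Filtering against a clean reference sample appears in~\cite{gssv}, where second moments are matched up to a constant factor; we need to match them up to an additive $O(\epsilon)$. Working with differences between two samples goes back to Hodges and Lehmann~\cite{hl}, and our regression estimator is of Mallows type~\cite{hampel}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. The letter $C$ denotes an absolute constant that may change from line to line. Throughout, $\epsilon,\delta\in(0,1/2]$. Running times count real arithmetic operations, with $O(d^3)$ charged for a matrix exponential.

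We say that the law of $Y$ has \emph{spread at most $s$ at level $\alpha$} if
\begin{align}\label{eqn.spread}
\text{for every unit vector $v$ there is $c\in\bR$ with}\quad \bP(|\ip{v}{Y}-c|\le s)\ge\alpha .
\end{align}
For $\alpha\in(0,1)$, every distribution satisfies \eqref{eqn.spread} for some finite $s>0$, so the condition only fixes a unit of length. At $\alpha=1/2$ one may take the largest median absolute deviation of a projection.

\subsection{Tasks Considered}

We call $P$ an \emph{$\epsilon$-contamination} of $p^\star$ if $P=(1-\epsilon)p^\star+\nu$ for a nonnegative measure $\nu$ of mass $\epsilon$. In each task we receive independent samples from such a $P$.

In \emph{location estimation}, $p^\star$ is the law of $\mu+Y+V$, and we also receive independent copies of $Y$. The vector $V$ models the error of the simulator. It satisfies $\|V\|\le\rho$ and may depend on $Y$ arbitrarily. Huber's problem is the case $\rho=0$. In \emph{generator fitting}, $\mu+Y$ is replaced by $g(\theta^\star,\omega)$ for a given map $g$ and a random seed $\omega$. In \emph{regression}, $p^\star$ is the law of a labeled example $(X,Y)$, outliers are arbitrary in both coordinates, and we also receive independent copies of $X$.

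\subsection{Smoothed KS Discriminators and Deletions}

The smoothed KS distance of~\cite{zjj} compares two distributions through the expectations of $T(f(x)+t)$, where $T$ is the distribution function of a random variable $Z$. We take $Z$ to be standard exponential, so that $T(u)=1-e^{-u}$ for $u\ge0$, and we take $f(x)=\|x\|_A^2$ and $t=0$. If a point is deleted when its score exceeds an independent copy of $Z$, then it survives with probability
\begin{align*}
w_A(x)=\bP(Z>\|x\|_A^2)=e^{-\|x\|_A^2}.
\end{align*}
For a finite measure $\nu$ and $A\succ0$, let
\begin{align*}
M_\nu(A)=\int w_A(x)\,xx^\top\,d\nu(x)
\end{align*}
be the second moment of what survives. This matrix decreases as $A$ increases in the semidefinite order. It is finite, because
\begin{align}\label{eqn.bounded}
A\succeq aI\quad\Longrightarrow\quad w_A(x)\|x\|^2\le 1/a .
\end{align}

For data $P$ and generated distribution $q$, consider the discriminator objective and its gradient,
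\begin{align}\label{eqn.objective}
\Phi(A)=\bE_P\,T(\|x\|_A^2)-(1-\epsilon)\,\bE_q\,T(\|x\|_A^2),\qquad \nabla\Phi(A)=M_P(A)-(1-\epsilon)M_q(A).
\end{align}
If $q=p^\star$, the clean distribution cancels. Then $\Phi$ is concave, and its gradient is $M_\nu(A)$, the second moment of the surviving outliers. The next section shows that approximate cancellation suffices.

\section{Training the Discriminator}

We need three facts. A discriminator of small trace spares a constant fraction of the clean mass. A small trace suffices to make the outliers harmless. Finally, the surviving moments respond smoothly to a shift.

\begin{lemma}[Surviving mass]\label{lem.mass}
Suppose that $\bP(|\ip{v}{D}|\le1)\ge\pi$ for every unit vector $v$. If $u>0$, $A\succeq0$ and $\tr A\le u^3$, then $\bP(\|D\|_A\le1)\ge\pi-2u$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem.mass}]
Let $G\sim N(0,A)$ be independent of $D$. The event $|\ip{G}{D}|\le\|G\|$ has probability at least $\pi$, and it is contained in
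\begin{align*}
\{\|D\|_A\le1\}\ \cup\ \{\|G\|>u\}\ \cup\ \{\|D\|_A>1,\ |\ip{G}{D}|\le u\}.
\end{align*}
The second event has probability at most $\tr A/u^2\le u$. Given $D$, the variable $\ip{G}{D}$ is Gaussian with variance $\|D\|_A^2$, so the third event also has probability at most $u$.
\end{proof}

\begin{lemma}[Training]\label{lem.train}
Let $\nu$ be a nonnegative measure of mass at most $m$. Suppose that we are given $m,b,\xi>0$, a matrix $A^{\rm in}\succ0$ and a number $\Lambda_0\ge\|M_\nu(A^{\rm in})\|$. Suppose also that an oracle answers each query $A$ with a symmetric matrix $\widehat M$ such that
\begin{align}\label{eqn.oracle}
\|\widehat M-M_\nu(A)\|\le\xi+\|M_\nu(A)\|/32 .
\end{align}
Put $\lambda=32(m/b+\xi)$. With $O(\log(2d)\log(2+\Lambda_0/\lambda))$ queries one can find $A$ with $\|M_\nu(A)\|\le\lambda$. Whatever the oracle answers, the output and all queries satisfy $A\succeq A^{\rm in}$ and $\tr(A-A^{\rm in})\le b$.
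\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem.train}]
We work in phases. Each phase halves a known bound $\Lambda$ on $\|M_\nu(A)\|$. We start from $\Lambda=\Lambda_0$ and stop once $\Lambda\le\lambda$. Consider a phase that starts at $A_0$ with $\Lambda>\lambda$, and set
\begin{align*}
N=\lceil256\log(2d)\rceil,\qquad \gamma=\frac{8m}{N\Lambda},\qquad \eta=\frac1{32\Lambda}.
\end{align*}
For $t=1,\dots,N$, let
\begin{align*}
U_t=\frac{\exp(\eta\sum_{i<t}\widehat M_i)}{\tr\exp(\eta\sum_{i<t}\widehat M_i)},\qquad A_t=A_{t-1}+\gamma U_t,
\end{align*}
and let $\widehat M_t$ be the answer to the query $A_t$. The phase adds $8m/\Lambda$ to the trace, so all phases together add at most $16m/\lambda\le b$.

Write $M_t=M_\nu(A_t)$, so that $M_N\preceq M_t\preceq\Lambda I$. Since $\xi\le\Lambda/32$, we have $\|\widehat M_t-M_t\|\le\Lambda/16$ and $\|\widehat M_t\|\le2\Lambda$. Pointwise,
\begin{align*}
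w_{A_{t-1}}(x)-w_{A_t}(x)=w_{A_t}(x)\big(e^{\gamma x^\top U_tx}-1\big)\ge\gamma\,w_{A_t}(x)\,x^\top U_tx .
\end{align*}
Integrating against $\nu$ and summing over $t$ gives
\begin{align}\label{eqn.telescope}
\sum_t\tr(U_tM_t)\le m/\gamma=N\Lambda/8 .
\end{align}
By the Golden--Thompson inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$, the quantity $\log\tr\exp(\eta\sum_{i\le t}\widehat M_i)$ increases at step $t$ by at most $\eta\tr(U_t\widehat M_t)+4\eta^2\Lambda^2$. Hence
\begin{align*}
\lambda_{\max}\Big(\sum_t\widehat M_t\Big)\le\sum_t\tr(U_t\widehat M_t)+4\eta N\Lambda^2+\frac{\log d}{\eta}\le\sum_t\tr(U_t\widehat M_t)+\frac{N\Lambda}4 .
\end{align*}
Replacing $\widehat M_t$ by $M_t$ costs $N\Lambda/16$ on each side. With \eqref{eqn.telescope} we obtain
\begin{align*}
N\|M_N\|\le\lambda_{\max}\Big(\sum_tM_t\Big)\le N\Lambda\Big(\frac18+\frac18+\frac14\Big)=\frac{N\Lambda}2,
\end{align*}
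so the bound has been halved.
\end{proof}

The next lemma takes the place of the mean cross lemma of~\cite{zjj}. It relies on the smoothness of $T$: the vector $D$ may be discrete, and then a hard threshold would have no such continuity.

\begin{lemma}[Response to a shift]\label{lem.shift}
Let $(D,\Delta)$ be random vectors with $\|\Delta\|\le r\le1$. Let $q$ be the law of $D$, and put $D_t=D+t\Delta$. Suppose that
\begin{align*}
A\succeq4B\succ0,\qquad \tr A\le a\le1,\qquad \|M_q(B)\|\le640/a .
\end{align*}
Then
\begin{align}
\big\|\bE\big[w_A(D_t)^{1/2}D_tD_t^\top\big]\big\|&\le C/a\qquad\text{for all }t\in[0,1],\label{eqn.shift0}\\
\big\|\bE\big[w_A(D_1)D_1D_1^\top\big]-M_q(A)\big\|&\le Cr/\sqrt a,\label{eqn.shift2}\\
\Big\|\bE\Big[w_A(D_1)D_1-w_A(D)D-\Delta\int_0^1w_A(D_t)\,dt\Big]\Big\|&\le Cr\Big(\int_0^1\bE\big[w_A(D_t)\|D_t\|_A^2\big]dt\Big)^{1/2}.\label{eqn.shift1}
\end{align}
\end{lemma}
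\begin{proof}[Proof of Lemma~\ref{lem.shift}]
Fix a unit vector $v$, and abbreviate $w_t=w_A(D_t)$ and $z_t=\ip{v}{D_t}$. Since $\|\Delta\|_A\le r\sqrt a\le1$, we have
\begin{align*}
4\|D\|_B^2\le\|D\|_A^2\le2\|D_t\|_A^2+2,
\end{align*}
and therefore $w_t^{1/2}\le2w_B(D)$. Also $z_t^2\le2\ip{v}{D}^2+2$. Thus $\bE[w_t^{1/2}z_t^2]\le4(640/a+1)$, which is \eqref{eqn.shift0}.

Differentiating in $t$ and using $ue^{-u^2/2}\le1$,
\begin{align}\label{eqn.derivative}
|\dot w_t|\le2r\sqrt a\,w_t\|D_t\|_A\le2r\sqrt a\,w_t^{1/2}.
\end{align}
By \eqref{eqn.shift0} and the Cauchy--Schwarz inequality,
\begin{align*}
\bE\Big|\frac{d}{dt}(w_tz_t^2)\Big|\le2r\,\bE[w_t|z_t|]+2r\sqrt a\,\bE[w_t^{1/2}z_t^2]\le Cr/\sqrt a .
\end{align*}
Integrating over $t$ proves \eqref{eqn.shift2}. Finally, $\frac{d}{dt}(w_tz_t)=w_t\ip{v}{\Delta}+\dot w_tz_t$, and the first bound in \eqref{eqn.derivative} gives
\begin{align*}
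\bE|\dot w_tz_t|\le2r\sqrt a\,\big(\bE[w_tz_t^2]\big)^{1/2}\big(\bE[w_t\|D_t\|_A^2]\big)^{1/2}\le Cr\big(\bE[w_t\|D_t\|_A^2]\big)^{1/2}.
\end{align*}
Integrating over $t$ and applying Jensen's inequality proves \eqref{eqn.shift1}.
\end{proof}

The right side of \eqref{eqn.shift1} measures the clean mass near the threshold, and for a single discriminator it need not be small. We therefore average $J$ discriminators with geometrically increasing scores, which gives a two-layer network of width $J$. Any point is near the threshold of only a few of its units.

\begin{theorem}\label{thm.main}
For every integer $J\ge1$ and every $\tau\in(0,1]$ there are a constant $K=K(J,\tau)$ and an algorithm with the following property. Let $(D,\Delta)$ be arbitrary random vectors in $\bR^d$ with $\|\Delta\|\le r\le1$. Let $q$ be the law of $D$, and let $P$ be an $\epsilon$-contamination of the law of $D+\Delta$, with outlier measure $\nu$. The algorithm receives $\epsilon,r,\delta$ and
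\begin{align*}
n=\big\lceil K\epsilon^{-2}d\log^2(2d)\log(2d/\delta)\big\rceil
\end{align*}
samples from each of $q$ and $P$. In time $O(nd^2)$ it outputs $A_1,\dots,A_J\succ0$, each of trace at most $\tau$. Define
\begin{align*}
w(x)=\frac1J\sum_{j=1}^Jw_{A_j}(x),\qquad \psi(x)=w(x)\,x,\qquad W=\int_0^1w(D+t\Delta)\,dt .
\end{align*}
With probability at least $1-\delta$ the following hold, where expectations are over a fresh pair $(D,\Delta)$:
\begin{enumerate}
\item $\|\psi(x)\|\le K\sqrt d$ for all $x$.
\item $\int w(x)|\ip{v}{x}|\,d\nu(x)\le K\sqrt{\epsilon(\epsilon+r)}$ for all unit vectors $v$.
\item $\|\bE\psi(D+\Delta)-\bE\psi(D)-\bE[W\Delta]\|\le Cr/\sqrt J$, where $C$ does not depend on $J$ or $\tau$.
\end{enumerate}
\end{theorem}

\begin{remark}
Nothing is assumed about the law of $D$. The first property makes the mean of $\psi$ easy to estimate. The second says that the outliers move this mean by $O(\epsilon+\sqrt{\epsilon r})$. The third says that a shift of the clean data moves it in the direction of the shift. When $r\gg\epsilon$ the shift dominates, so it can be partly undone, and repeating the step brings $r$ down to $O(\epsilon)$. Filtering algorithms~\cite{dkk16,dkk18} are designed to delete at most about an $\epsilon$ fraction of the clean points. Here most of the clean points may be deleted.
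\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $\tau_j=10^{j-J}\tau$ for $0\le j\le J$, and let $A_0=(\tau_0/d)I$. For $j=1,\dots,J$ we apply Lemma~\ref{lem.train} twice, each time with trace budget $b=\tau_{j-1}$.
\begin{itemize}
\item[(a)] Apply it to $q$, with $m=1$, $A^{\rm in}=A_{j-1}$ and $\xi=\epsilon$. The oracle is an empirical estimate of $M_q(A)$. Call the output $B_j$.
\item[(b)] Apply it to $\nu$, with $m=\epsilon$, $A^{\rm in}=4B_j$ and $\xi=\epsilon+Cr/\sqrt{\tau_j}$, where $C$ is the constant in \eqref{eqn.shift2}. The oracle is an empirical estimate of the gradient in \eqref{eqn.objective}. Call the output $A_j$.
\end{itemize}
Every query uses $n_0$ fresh samples from each distribution involved. By induction, $\tr B_j\le2\tau_{j-1}$, and all matrices in step (b) have trace at most $9\tau_{j-1}\le\tau_j$. Moreover $A_j\succeq4A_{j-1}$.

Every matrix that occurs dominates $A_0$. Hence \eqref{eqn.bounded} gives $\|\psi(x)\|\le\sqrt{d/\tau_0}$, which is property 1. It also allows $\Lambda_0=md/\tau_0$ in both steps. Since $\lambda\ge m$, the total number of queries is $O_{J,\tau}(\log^2(2d))$. Three things remain to be checked.

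\begin{enumerate}
\item \textbf{Accuracy of the oracles.}
We use the matrix Bernstein inequality~\cite{tropp} in the following form. The average of $n_0$ independent positive semidefinite matrices, each with mean $M$ and norm at most $H$, is within $C(\sqrt{H\|M\|L/n_0}+HL/n_0)$ of $M$ with probability at least $1-2de^{-L}$. Here $H=d/\tau_0$. Choose $L=O_{J,\tau}(\log(2d/\delta))$ so that, by a union bound, the estimate holds for all the empirical averages with probability $1-\delta$. The union bound is valid because each query is determined before its samples are drawn. Work on this event, and let $n_0=\lceil C'dL/(\tau_0\epsilon)^2\rceil$ for a large absolute constant $C'$. By the inequality between arithmetic and geometric means, each average with mean $M$ then has error at most
\begin{align}\label{eqn.bernstein}
c\,\epsilon\tau_0\,(\|M\|+1),
\end{align}
where the absolute constant $c$ can be made as small as we wish.

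In step (a), \eqref{eqn.bernstein} implies \eqref{eqn.oracle}, so
\begin{align*}
\|M_q(B_j)\|\le32(1/\tau_{j-1}+\epsilon)\le640/\tau_j .
\end{align*}
Thus Lemma~\ref{lem.shift}, with $B=B_j$ and $a=\tau_j$, applies to $A_j$ and to every query $A$ in step (b). By \eqref{eqn.shift2},
\begin{align*}
\|M_P(A)-(1-\epsilon)M_q(A)-M_\nu(A)\|\le Cr/\sqrt{\tau_j}.
\end{align*}
By \eqref{eqn.shift0}, $\|M_q(A)\|\le C/\tau_0$ and $\|M_P(A)\|\le C/\tau_0+\|M_\nu(A)\|$. For small $c$, the two sampling errors \eqref{eqn.bernstein} therefore add up to at most $\epsilon+\|M_\nu(A)\|/32$. So \eqref{eqn.oracle} holds in step (b) too.

\item \textbf{Influence of the outliers.}
Lemma~\ref{lem.train} now gives
\begin{align*}
\|M_\nu(A_j)\|\le32\big(\epsilon/\tau_{j-1}+\epsilon+Cr/\sqrt{\tau_j}\big)\le C(\epsilon+r)/\tau_0 .
\end{align*}
Since $\nu$ has mass $\epsilon$, the Cauchy--Schwarz inequality gives
\begin{align*}
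\int w_{A_j}(x)|\ip{v}{x}|\,d\nu(x)\le\sqrt{\epsilon\|M_\nu(A_j)\|}.
\end{align*}
Averaging over $j$ proves property 2.

\item \textbf{Response to the shift.}
Fix $x$ and let $u_j=\|x\|_{A_j}^2$, so that $u_j\ge4u_{j-1}$. Since $ue^{-u}\le\min(u,1/u)$, summing two geometric series gives
\begin{align*}
\sum_{j=1}^Jw_{A_j}(x)\|x\|_{A_j}^2=\sum_{j=1}^Ju_je^{-u_j}\le\frac43+\frac43<3 .
\end{align*}
Average \eqref{eqn.shift1} over $A=A_1,\dots,A_J$. By concavity of the square root, the average of the right sides is at most $Cr\sqrt{3/J}$. This proves property 3.\qedhere
\end{enumerate}
\end{proof}

\section{Applications of Theorem~\ref{thm.main}}

We now turn the trained discriminator into an estimator for each of the three tasks, and then examine the role of the clean sample.

\subsection{Location Estimation}

Given a current estimate $\theta$, we subtract $\theta$ and an independent simulated noise vector from each observation. This makes the noise symmetric about the origin, whatever its original shape. We then train the discriminator and move $\theta$ by the weighted mean of the differences.

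\begin{corollary}\label{cor.loc}
For every $\alpha\in(0,1)$ there are constants $\epsilon_\alpha,K_\alpha>0$ and an algorithm with the following property. Let $Y$ have any distribution on $\bR^d$ with spread at most $s$ at level $\alpha$. Let $P$ be an $\epsilon$-contamination of the law of $\mu+Y+V$, where $\|V\|\le\rho$ and $\epsilon\le\epsilon_\alpha$. The algorithm receives $\epsilon,s,\rho,\delta$ and
\begin{align*}
n=\Big\lceil K_\alpha\frac{d}{\epsilon^2}\log^4\frac{2d}{\epsilon\delta}\Big\rceil
\end{align*}
samples from each of $P$ and the law of $Y$. It runs in time $O(nd^2)$, and with probability at least $1-\delta$ its output satisfies
\begin{align*}
\|\hat\mu-\mu\|\le K_\alpha(\epsilon s+\rho).
\end{align*}
\end{corollary}

\begin{remark}
If $\operatorname{Cov}(Y)\preceq\sigma^2I$, Chebyshev's inequality allows $s=\sqrt2\sigma$ at $\alpha=1/2$. For $\rho=0$ the error is then $O(\sigma\epsilon)$, in place of $O(\sigma\sqrt\epsilon)$~\cite{dkk17,scv}. For spherical Cauchy noise it is $O(\epsilon)$, in place of $O(\epsilon\sqrt{\log(1/\epsilon)})$~\cite{nst}. For general noise without moments or symmetry, we know of no earlier efficient estimator with a dimension-free error bound that tends to zero with $\epsilon$.

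The error is minimax optimal over the class of all noise laws with spread at most $s$. Gaussian noise forces error $\Omega(\epsilon s)$, and needs $n=\Omega(d/\epsilon^2)$ to reach it~\cite{cgr}. A constant $V$ forces the term $\rho$. We have not optimized the logarithms in $n$ or the constant, for which the proof gives $K_\alpha=\exp(O(\alpha^{-4}))$. The proof uses fresh batches, and so relies on the independence of the samples in Huber's model.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor.loc}]
\emph{Initialization.} Fix a coordinate $i$. Let $\hat F$ and $\hat H$ be the empirical distribution functions of that coordinate under the law of $Y$ and under $P$, each based on $C\alpha^{-2}\log(2d/\delta)$ samples. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-\delta/2$ all $2d$ of these functions are uniformly accurate to $\alpha/20$. By \eqref{eqn.spread}, some interval $[a,a+2s]$ has $\hat F$-mass at least $0.9\alpha$. Find one, and let $z$ be the smallest point with $\hat H(z)\ge\hat F(a-)+0.45\alpha$. If $\epsilon\le\alpha/4$, then
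\begin{align*}
\hat H((a+\mu_i-\rho)-)&\le\hat F(a-)+0.1\alpha+\epsilon\le\hat F(a-)+0.35\alpha,\\
\hat H(a+2s+\mu_i+\rho)&\ge\hat F(a+2s)-0.1\alpha-\epsilon\ge\hat F(a-)+0.55\alpha .
\end{align*}
Hence $|z-a-\mu_i|\le2s+\rho$. This gives a starting point within $R_0=\sqrt d\,(2s+\rho)$ of $\mu$.

\emph{One round.} Suppose that we hold $\theta$ and a number $R\ge\|\theta-\mu\|$. Let $Y'$ be a copy of $Y$ independent of $(Y,V)$, and set
\begin{align*}
S=\max(2s,R+\rho),\qquad D=\frac{Y-Y'}S,\qquad \Delta=\frac{\mu-\theta+V}S,\qquad r=\frac{R+\rho}S\le1 .
\end{align*}
We can sample $D$. If $X\sim P$ is independent of $Y'$, then the law of $(X-\theta-Y')/S$ is an $\epsilon$-contamination of the law of $D+\Delta$. Apply Theorem~\ref{thm.main} with $\tau=(\alpha^2/4)^3$, failure probability $\delta'$, and a width $J$ chosen below. Then take $n'=\lceil CK^2d\epsilon^{-2}\log(1/\delta')\rceil$ fresh pairs and compute
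\begin{align*}
\hat h=\frac S{n'}\sum_{k=1}^{n'}\psi\Big(\frac{X_k-\theta-Y_k'}S\Big).
\end{align*}
By property 1 and the bounded differences inequality, $\|\hat h-\bE\hat h\|\le S\epsilon$ with probability $1-\delta'$.

In every direction, $Y$ and $Y'$ both fall in the slab \eqref{eqn.spread} with probability at least $\alpha^2$. So $\bP(|\ip vD|\le1)\ge\alpha^2$ for every unit vector $v$, and Lemma~\ref{lem.mass} gives $\bP(\|D\|_{A_j}\le1)\ge\alpha^2/2$ for each $j$. On that event $\|D+t\Delta\|_{A_j}\le2$ for all $t\in[0,1]$. Therefore
\begin{align}\label{eqn.mass}
m:=(1-\epsilon)\,\bE W\in[m_0,1],\qquad\text{where }m_0=\alpha^2e^{-4}/4 .
\end{align}

Define
\begin{align*}
h=(1-\epsilon)\,\bE[W(S\Delta-V)],
\end{align*}
which here equals $m(\mu-\theta)$. Since $D$ is symmetric and $\psi$ is odd, $\bE\psi(D)=0$. Properties 2 and 3, together with $\|\bE[WV]\|\le\rho$, give
\begin{align*}
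\|\hat h-h\|\le\rho+\frac{CSr}{\sqrt J}+KS\sqrt{\epsilon(\epsilon+r)}+S\epsilon .
\end{align*}
Fix any $\zeta\in(0,1)$ and choose $J$ with $C/\sqrt J\le\zeta/8$. This determines $K$. There is then a constant $K_1=K_1(\alpha,\zeta)\ge1$ with $K\sqrt{\epsilon(\epsilon+r)}+\epsilon\le\zeta r/8+K_1\epsilon$. Recall that $Sr=R+\rho$ and $S\le2s+R+\rho$. If $K_1\epsilon\le\zeta/4$, it follows that
\begin{align*}
\|\hat h-h\|\le\zeta R/2+2\rho+2K_1\epsilon s .
\end{align*}
Consequently
\begin{align}\label{eqn.round}
\|\hat h-h\|\le\zeta R\qquad\text{whenever}\qquad R\ge R_\star:=4(\rho+K_1\epsilon s)/\zeta .
\end{align}

\emph{Iteration.} Take $\zeta=m_0/2$. As long as $R\ge R_\star$, \eqref{eqn.mass} and \eqref{eqn.round} give
\begin{align*}
\|\theta+\hat h-\mu\|\le(1-m_0)R+\zeta R=(1-m_0/2)R .
\end{align*}
So we replace $\theta$ by $\theta+\hat h$ and $R$ by $(1-m_0/2)R$, and repeat until $R<R_\star$. Since $R_0/R_\star\le\sqrt d/\epsilon$, there are $O_\alpha(\log(2d/\epsilon))$ rounds. Let $\delta'$ be $\delta/4$ divided by the number of rounds. A union bound gives the success probability, and summing the costs of the rounds gives the stated sample size and running time.
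\end{proof}

\subsection{Monotone Generators}

The preceding argument never evaluates a likelihood. It uses only a coupling of the clean and simulated data, and so it extends to nonlinear simulators. Let $\Theta\subseteq\bR^d$ be closed and convex. Suppose that for some $\kappa\in(0,1]$, all $\theta,\theta'\in\Theta$ and all seeds $\omega$,
\begin{align}\label{eqn.monotone}
\|g(\theta,\omega)-g(\theta',\omega)\|\le\|\theta-\theta'\|,\qquad
\ip{g(\theta,\omega)-g(\theta',\omega)}{\theta-\theta'}\ge\kappa\|\theta-\theta'\|^2 .
\end{align}
An example is $g(\theta,\omega)=\phi(\theta+f(\omega))$, where $f$ is an arbitrary network and $\phi$ is the coordinatewise leaky ReLU with slopes $\kappa$ and $1$. The laws for different $\theta$ may be mutually singular.

\begin{corollary}\label{cor.gen}
Assume \eqref{eqn.monotone}, and assume that $g(\theta,\omega)$ has spread at most $s$ at level $\alpha$ for every $\theta\in\Theta$. Let $P$ be an $\epsilon$-contamination of the law of $g(\theta^\star,\omega)+V$, where $\theta^\star\in\Theta$, $\|V\|\le\rho$ and $\epsilon\le\epsilon_{\alpha,\kappa}$. Given these constants and a point of $\Theta$ within $R_0$ of $\theta^\star$, one can compute $\hat\theta$ such that, with probability at least $1-\delta$,
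\begin{align*}
\|\hat\theta-\theta^\star\|\le K_{\alpha,\kappa}(\epsilon s+\rho).
\end{align*}
The algorithm uses $n=O_{\alpha,\kappa}\big(d\epsilon^{-2}\log^4\frac{2d(1+R_0/s)}{\epsilon\delta}\big)$ samples and calls to the simulator, at most $n$ projections onto $\Theta$, and $O(nd^2)$ further operations.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor.gen}]
Run the round above with $Y=g(\theta,\omega)$, an independent copy $Y'$, and
\begin{align*}
\Delta=\big(g(\theta^\star,\omega)-g(\theta,\omega)+V\big)/S .
\end{align*}
We still have $\|\Delta\|\le r$, so \eqref{eqn.mass} and \eqref{eqn.round} hold with the same proofs, now for
\begin{align*}
h=(1-\epsilon)\,\bE\big[W\big(g(\theta^\star,\omega)-g(\theta,\omega)\big)\big].
\end{align*}
Let $u=\theta^\star-\theta$. As $W\ge0$, \eqref{eqn.monotone} gives $\|h\|\le m\|u\|$ and $\ip hu\ge\kappa m\|u\|^2$. Hence
\begin{align*}
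\|u-\kappa h\|^2\le(1-2\kappa^2m+\kappa^2m^2)\|u\|^2\le(1-\kappa^2m_0)R^2 .
\end{align*}
Take $\zeta=\kappa m_0/4$. While $R\ge R_\star$, the projection of $\theta+\kappa\hat h$ onto $\Theta$ is within $(1-\kappa^2m_0/4)R$ of $\theta^\star$. Thus $O_{\alpha,\kappa}(\log(2+R_0/(\epsilon s)))$ rounds suffice.
\end{proof}

\subsection{Regression with Clean Unlabeled Covariates}

In regression we cannot simulate the labels, but it is enough to train the discriminator on the covariates. Let $\ell(u,y)$ be convex and $1$-Lipschitz in $u$, and define the conditional excess loss
\begin{align*}
\mathcal E(x,u)=\bE\big[\ell(\ip{\theta^\star}{x}+u,Y)-\ell(\ip{\theta^\star}{x},Y)\mid X=x\big].
\end{align*}
We assume that the model is well specified, in the sense that $\mathcal E(x,u)\ge0$ for all $x$ and $u$. We also assume that for every unit vector $v$ and every $0<t\le t_0$,
\begin{align}\label{eqn.reg}
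\bP(|\ip vX|\le s)\ge\frac34,\qquad \bP\Big(\mathcal E(X,t\ip vX)\ge\frac{t^2}\sigma\Big)\ge\frac12 .
\end{align}

\begin{corollary}\label{cor.reg}
Under these assumptions, suppose that $C\sigma s\epsilon\le t_0$. We are given $\epsilon,s,\delta$, together with $n=\lceil Cd\epsilon^{-2}\log^3(2d/\delta)\rceil$ clean copies of $X$ and $n$ samples from an $\epsilon$-contamination of the law of $(X,Y)$. In time $O(nd^2)$ one can compute weights $a_i\ge0$ such that, with probability at least $1-\delta$, the convex function $\theta\mapsto\sum_ia_i\,\ell(\ip\theta{X_i},Y_i)$ attains its minimum, and every minimizer satisfies
\begin{align*}
\|\hat\theta-\theta^\star\|\le C\sigma s\epsilon .
\end{align*}
\end{corollary}

\begin{remark}
For $\ell(u,y)=|y-u|$ the final step is a linear program. Suppose that the noise $Y-\ip{\theta^\star}X$ has conditional median zero and conditional density at least $1/\sigma$ on $[-t_0,t_0]$. Then the model is well specified, and the second condition in \eqref{eqn.reg} follows from $\bP(|\ip vX|\ge1)\ge1/2$. The noise may be skewed, heavy-tailed and dependent on $X$. For a logistic model, the second condition holds with constant $\sigma$ and $t_0$ if, with probability $1/2$, $|\ip vX|$ is bounded below and $|\ip{\theta^\star}X|$ is bounded above by constants.

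Without unlabeled data, error $O(\epsilon)$ in polynomial time is known for linear regression with isotropic Gaussian covariates and Gaussian noise~\cite{dkpp}. In that case the covariates can be simulated, so Corollary~\ref{cor.reg} applies. For certifiably $k$-hypercontractive covariates the known rate is $O(\epsilon^{1-1/k})$~\cite{bp}. Ioannou, Pydi and Loh~\cite{ipl} ask whether error below $\sqrt\epsilon$ is possible for generalized linear models under Huber contamination. Corollary~\ref{cor.reg} gives a positive answer for Lipschitz losses when the covariate law can be sampled.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor.reg}]
Apply Theorem~\ref{thm.main} with $D=X/s$, $\Delta=0$, $r=0$, $J=1$, $\tau=16^{-3}$ and failure probability $\delta/2$, using the covariates of half of the labeled sample. The constant $K$ is then absolute. Let $a(x)=w(x/s)$. Set $a_i=a(X_i)$ on the other half of the labeled sample, and $a_i=0$ on the half already used. Lemma~\ref{lem.mass} gives $\bP(a(X)\ge1/e)\ge5/8$.

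Let $F(\theta)$ be the expectation of
\begin{align*}
a(x)\big[\ell(\ip\theta x,y)-\ell(\ip{\theta^\star}x,y)\big]
\end{align*}
under the contaminated law, and let $\hat F(\theta)$ be its average over the second half of the sample. Put $t=48eK\sigma s\epsilon\le t_0$, and consider $\theta=\theta^\star+tv$ with $\|v\|=1$. The events $a(X)\ge1/e$ and $\mathcal E(X,t\ip vX)\ge t^2/\sigma$ occur together with probability at least $1/8$. Since $\mathcal E\ge0$ and $1-\epsilon\ge1/2$, the clean part of $F(\theta)$ is at least
\begin{align*}
\frac{t^2}{16e\sigma}=3Ks\epsilon t .
\end{align*}
By the Lipschitz property and property 2, the outliers contribute at least $-Ks\epsilon t$.

For fixed $(x,y)$, the integrand is a $1$-Lipschitz function of $\ip{\theta-\theta^\star}{a(x)x}$ that vanishes at zero, and $\|a(x)x\|\le Ks\sqrt d$ by property 1. Symmetrization, the contraction principle~\cite{lt} and the bounded differences inequality therefore give, with probability $1-\delta/2$,
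\begin{align*}
\sup_{\|\theta-\theta^\star\|\le t}|\hat F(\theta)-F(\theta)|\le CKst\sqrt{d\log(2/\delta)/n}\le Ks\epsilon t .
\end{align*}
So $\hat F>0$ on the sphere of radius $t$ around $\theta^\star$, whereas $\hat F(\theta^\star)=0$. By convexity, $\hat F$ attains its minimum, and does so only inside that sphere.
\end{proof}

\subsection{The Role of the Clean Sample}

Consider estimating $\mu$ from samples of a distribution $P$ with $\TV(P,N(\mu,I))\le\epsilon$. Polynomial-time algorithms reach error $O(\epsilon\sqrt{\log(1/\epsilon)})$~\cite{dkk16}, so after recentering one may assume $\|\mu\|\le\sqrt\epsilon$. Statistical query algorithms with polynomially many queries of inverse-polynomial accuracy cannot reach $O(\epsilon)$~\cite{dks}. Thus Corollary~\ref{cor.loc} is unlikely to extend to total variation corruption. The same lower bound explains why we ask for a clean sample.

\begin{proposition}\label{prop.hard}
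Let $\epsilon$ be below a small absolute constant. Suppose that $\TV(P,N(\mu,I))\le\epsilon$ and $\|\mu\|\le\sqrt\epsilon$.
\begin{enumerate}
\item There is a random vector $Y$, with spread at most $1$ at level $1/2$, such that $P$ and $N(0,I)$ are $\epsilon$-contaminations of the laws of $\mu+Y$ and $Y$, respectively.
\item Let $X\sim P$, and let $y$ be an independent uniform sign. Then the law of $(yX,y)$ is a $5\epsilon$-contamination of a logistic model with parameter $2\mu$ that satisfies \eqref{eqn.reg} with absolute constants $s,\sigma,t_0$.
\end{enumerate}
\end{proposition}

\begin{remark}
A version of Corollary~\ref{cor.loc} that allowed an $\epsilon$-contaminated reference sample would therefore estimate a Gaussian mean to error $O(\epsilon)$ under total variation corruption in polynomial time. So would a version of Corollary~\ref{cor.reg} without the unlabeled sample.
\end{remark}

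\begin{proof}[Proof of Proposition~\ref{prop.hard}]
Let $\varphi$ be the standard Gaussian density, and write $\bE_\mu$ and $\bP_\mu$ for expectation and probability under $N(\mu,I)$. The common part of $P$ and $N(\mu,I)$ has density $f(x)\varphi(x-\mu)$, where $0\le f\le1$ and $\bE_\mu f\ge1-\epsilon$.

For the first claim, let $Y$ have density proportional to $f(x+\mu)\varphi(x)$. Both contamination statements follow because the normalizing constant is at least $1-\epsilon$. Moreover $\bP(|\ip vY|\le1)\ge0.68-\epsilon\ge1/2$ for every unit vector $v$.

For the second claim, the law of $(yX,y)$ dominates the measure with density $\frac12f(x)f(-x)\varphi(x-y\mu)$. The factor $f(x)f(-x)$ does not involve $y$. After normalization, the conditional probability of $y$ given $x$ is therefore $1/(1+e^{-2y\ip\mu x})$. The missing mass is at most
\begin{align*}
\bE_\mu(1-f)+\bE_{-\mu}(1-f)\le\epsilon+e\,\epsilon+\bP_{-\mu}(-2\ip\mu x>1)\le(1+e)\epsilon+e^{-1/(32\epsilon)}\le5\epsilon,
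\end{align*}
where we used $\varphi(x+\mu)/\varphi(x-\mu)=e^{-2\ip\mu x}$. The covariate law of this logistic model is within $5\epsilon+\sqrt\epsilon$ of $N(0,I)$ in total variation. So the first condition in \eqref{eqn.reg} holds with $s=2$. The event $\{|\ip vx|\ge1/2,\ |2\ip\mu x|\le1\}$ has probability at least $1/2$, and the logistic loss is strongly convex on bounded intervals. This gives the second condition with $t_0=1$ and an absolute constant $\sigma$.
\end{proof}

\end{document}
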